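\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\proof}{\noindent {\bf Proof:}\ \ }
\newcommand{\qed}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newtheorem{definition}{Definition}[section]
\newcommand{\reals}{{\mathbb{R}}}
\newcommand{\E}{{\mathbb{E}}}
\newcommand{\br}{\bar{r}}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\proj}{\mathrm{Proj}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Boundary Curvature and the Worst-Case Rate\\
of Approachability for Compact Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blackwell's strategy approaches a convex target set at rate $O(T^{-1/2})$.
Shimkin (2015) identified this strategy with Follow the Leader, and deduced the
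rate $O(\log T/T)$ when the boundary of the set has bounded curvature and rewards
are averaged over the agent's mixed actions. We determine how far this result
can be improved, for each target set separately.
Fix a compact convex set $S\subset\reals^d$, $d\geq2$. Let $V_T/T$ be the minimax
distance to $S$ after $T$ stages, in the worst finite game in which $S$ is
approachable and the rewards lie in a ball of radius $\sigma$. The game may depend
on $T$. We prove that $V_T/\ln T$ converges to $\kappa\sigma^2/2$, where
$\kappa\in(0,\infty]$ is the maximal curvature of $S$. Thus, in this worst-case
sense, bounded curvature is necessary for the logarithmic rate, no such set admits
a faster rate, and Blackwell's strategy attains the optimal constant whenever
$\kappa$ is finite. For every such set, smooth or not, we also give dimension-free
upper and lower bounds on $V_T$ in terms of a modulus of smoothness. They differ by
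a factor $O(\log\log T)$. Planar examples, which depend on $T$, show that the order
of the modulus does not determine $V_T$ more closely.
\end{abstract}

\section{Introduction}

In Blackwell's approachability problem \cite{black}, an agent plays a repeated game
with vector rewards against Nature, and wants the average reward to converge to a
target set $S$. If this is possible at all, Blackwell's strategy achieves it at rate
$O(T^{-1/2})$. Abernethy, Bartlett and Hazan \cite{ABH} showed that the directions
in which the agent steers can be supplied by an online learning algorithm. Shimkin
\cite{Shimkin} gave a direct form of this reduction, in which an Online Convex
Optimization (OCO) algorithm is applied to the support function of $S$. Blackwell's
strategy then corresponds to Follow the Leader.

That correspondence revealed that the shape of the target alone can speed up
convergence. Suppose that $S$ is compact and convex, that its unit normal is
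$\kappa_0$-Lipschitz, and that rewards are averaged over the agent's mixed actions.
By Proposition~7 of \cite{Shimkin}, the average reward $\br_T$ under Blackwell's
strategy satisfies
\begin{equation}\label{source}
\dist(\br_T,S)\leq C_0\,\frac{1+\ln T}{T}\,.
\end{equation}
Here $C_0$ is the product of $\kappa_0$, the diameter of the reward set, and the
largest distance between a reward and a point of $S$. The bound holds in every
finite game in which $S$ is approachable, whatever the number of actions. One may
ask which other sets enjoy such a guarantee, whether some sets enjoy a better one,
and what the right constant is.

We answer these questions for every compact convex set in dimension $d\geq2$, in the
same model. Let $V_T$ be $T$ times the minimax distance to $S$ at time $T$, maximized
over the finite games in which $S$ is approachable and the rewards lie in a ball of
radius $\sigma$. Theorem~\ref{thm:limit} states that
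\[
\lim_{T\to\infty}\frac{V_T}{\ln T}=\frac{\kappa\sigma^2}{2}\,,
\]
where $1/\kappa$ is the radius of the largest ball that rolls freely inside $S$, and
$\kappa=\infty$ if there is none. No regularity of $S$ is assumed. The smoothness
assumption of \cite{Shimkin} is therefore \emph{equivalent} to a bound of the form
\eqref{source} that is uniform over these games. When it holds, Blackwell's strategy
is asymptotically minimax.

We then describe the rate for arbitrary compact convex sets. Let $\omega(\delta)$ be
the farthest that a supporting hyperplane gets from $S$ within distance $\delta$ of a
point of contact. Theorem~\ref{thm:general} states that, for all $T$,
\[
c\,\max_{t\leq T}\; t\,\omega\Big(\frac{\sigma}{\sqrt t}\Big)\Big(1+\ln\frac Tt\Big)
\;\leq\; V_T\;\leq\; C\sum_{t=1}^T\omega\Big(\frac{\sigma}{\sqrt t}\Big),
\]
with absolute constants $c$ and $C$. The two sides differ by a factor
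$O(\log\log T)$. Theorem~\ref{thm:gap} shows that this factor is needed: for
arbitrarily large $T$, there are two planar sets with comparable moduli whose values
of $V_T$ differ by a factor of order $\log\log T$.

All three results concern the worst case over games, as does \eqref{source}. In our
hard games Nature has two actions, while the agent's finite action set and the
rewards depend on $T$. An individual game may be easier. Conditions for a given game
to have rate $1/T$ or $T^{-1/2}$ were studied by Perchet and Mannor \cite{PM}.

The closest earlier lower bounds concern regret. Logarithmic lower bounds are known
for quadratic losses \cite{TW,AABR,LSS} and for linear prediction over certain curved
sets \cite{HLGS}. Abernethy et al.\ \cite{AABR} expressed minimax regret as a gap in
Jensen's inequality for the Bayes envelope, and showed that a smooth envelope gives
logarithmic regret. We use their point of view, together with the familiar device of
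a coin with a random bias. The recent preprint \cite{UCal} bounds the regret for an
individual proper loss by $O(\log T)$ times an i.i.d.\ lower bound. It also gives a
loss with unbounded curvature whose minimax regret has order $\log^2T$. To our
knowledge, neither a converse to \eqref{source} for every set nor an estimate within
$\log\log T$ was known.

Small regret implies fast approachability, so lower bounds on regret do not transfer
automatically. Our main step is a reduction in the opposite direction that keeps the
target set fixed. It turns a regularized version of the OCO problem of
\cite{Shimkin} into a game in which $S$ itself is approachable. Averaging over
translates of this OCO problem then removes the need for any regularity of $S$.

Section~\ref{sec:model} sets up the model and the two measures of smoothness.
Section~\ref{sec:upper} gives the upper bounds, and Section~\ref{sec:lower}
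constructs the hard games. Section~\ref{sec:rates} derives the main theorems. Two
proofs are deferred to the Appendix.

{\em Notation:} Norms and the point-to-set distance $\dist(\cdot,\cdot)$ are
Euclidean, $B_2$ is the closed unit ball, and $\proj_K$ is the projection onto $K$.
When a unit vector $u$ has been fixed, $z^\perp=z-\inner{z}{u}u$. The symbols
$\lesssim$, $\gtrsim$ and $\asymp$ hide positive absolute constants.

\section{Model and Background}\label{sec:model}

Throughout, $S\subset\reals^d$ is nonempty, compact and convex, $d\geq2$, and
$\sigma>0$. The support function of $S$ is $h_S(w)=\max_{s\in S}\inner ws$. Its
subgradients at $w$ are the points that attain this maximum, and
\begin{equation}\label{dist}
\dist(z,S)=\max_{w\in B_2}\{\inner wz-h_S(w)\}.
\end{equation}

\subsection{Approachability}

A game consists of finite action sets $I,J$ and a reward function
$r:I\times J\to\reals^d$, extended bilinearly to mixed actions. At stage $t$ the
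agent picks a mixed action $x_t$, as a function of $j_1,\dots,j_{t-1}$, and Nature
picks $j_t\in J$. As in \cite{Shimkin}, we use the rewards $r_t=r(x_t,j_t)$ and their
average $\br_T=\frac1T\sum_{t\leq T}r_t$. The set $S$ is \emph{approachable} if some
strategy makes $\dist(\br_T,S)\to0$ uniformly over Nature's sequences.

\begin{theorem}[Blackwell \cite{black}]\label{thm:black}
Each of the following is equivalent to approachability of $S$.
\begin{itemize}
\item[(i)] For every $w\in\reals^d$ there is a mixed action $x$ with
\begin{equation}\label{steer}
\inner{w}{r(x,j)}\leq h_S(w)\quad\text{for all }j\in J.
\end{equation}
\item[(ii)] For every mixed action $q$ of Nature there is a mixed action $x$ with
$r(x,q)\in S$.
\end{itemize}
\end{theorem}

We say that the agent \emph{steers by} $w$ if its mixed action satisfies
\eqref{steer}. Blackwell's strategy steers by $\br_{t-1}-\proj_S(\br_{t-1})$. It plays
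arbitrarily if $t=1$ or $\br_{t-1}\in S$.

\begin{definition}[Worst-case rate]
A finite game is \emph{admissible} for $(S,\sigma)$ if $S$ is approachable in it and
all its rewards lie in some ball of radius $\sigma$. Let
\[
V_T=V_T(S,\sigma)=\sup_{\text{admissible games}}\;\inf_{\text{strategies}}\;
\max_{j_1,\dots,j_T}\;T\,\dist(\br_T,S).
\]
\end{definition}
The strategy may depend on the game and on $T$. The strategies in our upper bounds
do not use $T$.

\subsection{Smoothness of Convex Sets}

The \emph{maximal curvature} of $S$ is
\[
\kappa=\inf\{1/\rho:\ \rho>0,\ S=K+\rho B_2\text{ for some compact convex }K\},
\]
with $\inf\emptyset=\infty$. Since $S$ is bounded, $\kappa>0$. Call $(s,u)$ a
\emph{contact pair} if $s\in S$, $\|u\|=1$ and $\inner us=h_S(u)$. The \emph{modulus of
smoothness} of $S$ is
\[
\omega(\delta)=\omega_S(\delta)=\max\{\dist(s+z,S):\ (s,u)\text{ a contact pair},\
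z\perp u,\ \|z\|\leq\delta\}.
\]
It is nondecreasing, and $\omega(\delta)\leq\delta$. By \eqref{dist},
\begin{equation}\label{omega}
\omega(\delta)=\max_{(s,u)}\ \max_{w\in B_2}\ \{\delta\|w^\perp\|+\inner ws-h_S(w)\}.
\end{equation}

The next lemma is a quantitative form of Blaschke's rolling theorem \cite{Blaschke}.
A related inner ball condition for $C^{1,\alpha}$ bodies appears in \cite{Cappello}.

\begin{lemma}\label{lem:roll}\
\begin{itemize}
\item[(i)] $0<\omega(\delta)\leq\kappa\delta^2/2$ for all $\delta>0$, and
$2\omega(\delta)/\delta^2\to\kappa$ as $\delta\to0$.
\item[(ii)] Let $\rho_\delta=\delta^2/(72\,\omega(\delta))$ and
$K_\delta=\{z:\ z+\rho_\delta B_2\subset S+\omega(\delta)B_2\}$. Then $K_\delta$ is
compact and convex, and
\[
S\subset K_\delta+\rho_\delta B_2\subset S+\omega(\delta)B_2 .
\]
\item[(iii)] If $\Delta\geq\delta$, then
$\omega(\Delta)/\Delta^2\leq37\,\omega(\delta)/\delta^2$.
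\end{itemize}
\end{lemma}
The proof is in the Appendix.

\begin{remark}\label{rem:normal}{\rm
Assumption~1 of \cite{Shimkin} requires a unique outer unit normal $\vec n(s)$ that is
$\kappa_0$-Lipschitz on $\partial S$. The best such $\kappa_0$ is $\kappa$.
Indeed, if $S=K+\rho B_2$, then normals are unique and $s-\rho\vec n(s)$ maximizes
$\inner{\vec n(s)}{\cdot}$ over $K$. This gives
$\inner{s-s'}{\vec n(s)-\vec n(s')}\geq\rho\|\vec n(s)-\vec n(s')\|^2$, so $\vec n$ is
$(1/\rho)$-Lipschitz. Conversely, suppose that normals are unique, and let
$e\perp\vec n(s)$ be a unit vector. Where $\theta\mapsto\dist(s+\theta e,S)$ is positive,
its derivative is $\inner{\vec n(s')-\vec n(s)}{e}$ with $s'=\proj_S(s+\theta e)$.
Since $\|s'-s\|\leq|\theta|$,
\begin{equation}\label{normal}
\omega(\delta)\leq\int_0^\delta\sup_{\|s-s'\|\leq\theta}\|\vec n(s)-\vec n(s')\|\,d\theta .
\end{equation}
By Lemma~\ref{lem:roll}(i), a $\kappa_0$-Lipschitz normal therefore gives
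$\kappa\leq\kappa_0$.
}\end{remark}

\section{Steering by Smooth Sets}\label{sec:upper}

Both upper bounds rest on the following version of Blackwell's one-stage estimate. Let
$\br_0$ be any one of the reward vectors.

\begin{lemma}\label{lem:step}
Let $S\subset K+\rho B_2$, with $K$ compact and convex and $\rho>0$. Put
$D_t=t\,\dist(\br_t,K+\rho B_2)$. If at stage $t$ the agent steers by
$w_t=\br_{t-1}-\proj_K(\br_{t-1})$, then
\[
D_t\leq D_{t-1}+\frac{\|r_t-\br_{t-1}\|^2}{2\rho t}\,.
\]
\end{lemma}
\proof
Let $p=\proj_K(\br_{t-1})$, $g=r_t-\br_{t-1}$ and $z=t(\br_t-p)=tw_t+g$. We claim that
\begin{equation}\label{step}
\|z\|^2\leq(t\rho+D_{t-1})^2+\|g\|^2 .
\end{equation}
This is clear if $w_t=0$. Otherwise let $u=w_t/\|w_t\|$, so that $z^\perp=g^\perp$. By
\eqref{steer}, $\inner u{r_t}\leq h_K(u)+\rho=\inner up+\rho$. Hence
\[
\inner ug\leq\inner uz=(t-1)\|w_t\|+\inner u{r_t-p}\leq t\rho+D_{t-1}.
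\]
The right inequality gives \eqref{step} if $\inner uz\geq0$, and the left one gives it
otherwise. Now use $D_t\leq\max\{0,\|z\|-t\rho\}$ and
$\sqrt{A^2+B^2}\leq A+B^2/(2A)$.
\qed

\subsection{Blackwell's Strategy}

\begin{proposition}\label{prop:black}
If $\kappa<\infty$, then in every admissible game Blackwell's strategy guarantees
\[
T\,\dist(\br_T,S)\leq2\sigma+\frac{\kappa\sigma^2}{2}(2+\ln T),\qquad T\geq1 .
\]
\end{proposition}
\proof
Write $S=K+\rho B_2$. Let $t_0\leq T$ be the last stage with $t_0=1$ or
$\br_{t_0-1}\in S$. Then $D_{t_0}\leq2\sigma$. In the first case this holds because $S$
meets the convex hull of the rewards, and in the second because
$t\|\br_t-\br_{t-1}\|\leq2\sigma$. For $t_0<t\leq T$ we have $\br_{t-1}\notin S$, so the
projections onto $S$ and onto $K$ give the same direction, and Lemma~\ref{lem:step}
applies.

Let $Q_t=\sum_{k\leq t}\|r_k-\br_t\|^2$. Then $Q_1=0$, $Q_t\leq t\sigma^2$, and
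$Q_t-Q_{t-1}=\frac{t-1}{t}\|r_t-\br_{t-1}\|^2$. For $T\geq2$, summation by parts gives
\[
\sum_{t=2}^T\frac{\|r_t-\br_{t-1}\|^2}{t}
=\frac{Q_T}{T-1}+\sum_{t=2}^{T-1}\frac{Q_t}{t(t-1)}\leq\sigma^2(2+\ln T).
\]
Thus $D_T\leq2\sigma+\sigma^2(2+\ln T)/(2\rho)$. Take the infimum over $1/\rho$.
\qed

\subsection{General Target Sets}

For an arbitrary $S$ we steer by the smooth supersets of Lemma~\ref{lem:roll}(ii), at a
resolution of about $\sigma/\sqrt t$.

\begin{algorithm}\label{alg}
Let $\delta_k=\sigma2^{-k/2}$. At each stage $t=1,2,\dots$:
\begin{itemize}
\item[1.] With $k=\lfloor\log_2t\rfloor$, compute
$w_t=\br_{t-1}-\proj_{K_{\delta_k}}(\br_{t-1})$.
\item[2.] Play a mixed action $x_t$ that satisfies \eqref{steer} for $w_t$.
\item[3.] Observe $j_t$ and update the average reward.
\end{itemize}
\end{algorithm}

\begin{proposition}\label{prop:alg}
In every admissible game, Algorithm~\ref{alg} guarantees
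\[
T\,\dist(\br_T,S)\leq292\sum_{t=1}^T\omega(\sigma/\sqrt t),\qquad T\geq1 .
\]
\end{proposition}
\proof
Let $S_k=K_{\delta_k}+\rho_{\delta_k}B_2$ and $F_t=t\,\dist(\br_t,S)$. By
Lemma~\ref{lem:roll}(ii),
$\dist(\cdot,S_k)\leq\dist(\cdot,S)\leq\dist(\cdot,S_k)+\omega(\delta_k)$. By
Lemma~\ref{lem:step}, each stage $t\in[2^k,2^{k+1})$ increases $t\,\dist(\br_t,S_k)$ by
at most $2\delta_k^2/\rho_{\delta_k}=144\,\omega(\delta_k)$. For these $t$, therefore,
\[
F_t\leq F_{2^k-1}+(144\cdot2^k+2^{k+1})\,\omega(\delta_k).
\]
Hence $F_T\leq146\sum_{k:\,2^k\leq T}2^k\omega(\delta_k)$. Since $\omega$ is
nondecreasing,
$2^k\omega(\delta_k)\leq2\sum_{2^{k-1}<t\leq2^k}\omega(\sigma/\sqrt t)$.
\qed

\section{Games from OCO Problems}\label{sec:lower}

We first build, for the given set $S$, a game in which the distance to $S$ dominates a
regret. We then bound that regret from below.

\subsection{The Construction}

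Fix a contact pair $(s,u)$, a unit vector $e\perp u$, and $\lambda\geq0$. Since $V_T$ is
invariant under translations, we take $s=0$. Then $h_S\geq0$ and $h_S(u)=0$. For
$v\perp u$ and $y\in\reals$, define
\begin{equation}\label{phi}
A_v(y)=y\inner ve-h_S(u+v)-\frac\lambda2\|v\|^2,\qquad
\varphi(y)=\sup_{v\perp u}A_v(y).
\end{equation}
Thus $-A_v(y)$ is the OCO loss $h_S(w)-\inner w{ye}$ of \cite{Shimkin} at $w=u+v$, plus a
quadratic term. The function $\varphi$ is convex and $\varphi(0)=0$. For $\lambda=0$ it
measures the depth of $S$ below the line $\reals e$. For $\lambda>0$ it comes from a
Moreau envelope of the depth, and it is finite even if $S$ has no interior.

Suppose that the supremum at $y=\theta$ is attained at $v(\theta)$, and put
$w(\theta)=u+v(\theta)$. The optimality condition provides a point $s(\theta)\in S$ with
\begin{equation}\label{opt}
\inner{w(\theta)}{s(\theta)}=h_S(w(\theta)),\qquad
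s(\theta)^\perp=\theta e-\lambda v(\theta).
\end{equation}
The first equality gives
$0\leq-\inner u{s(\theta)}\leq\inner{v(\theta)}{s(\theta)^\perp}$. The second then gives
$\theta^2\geq\|s(\theta)^\perp\|^2+\lambda^2\|v(\theta)\|^2$. Consequently,
\begin{equation}\label{size}
\lambda\|v(\theta)\|\leq|\theta|,\qquad\|s(\theta)\|\leq\|w(\theta)\|\,|\theta| .
\end{equation}

\begin{proposition}\label{prop:embed}
Let $\Theta=[\xi-a,\xi+a]\subset[-b,b]$ and $0<a<\gamma$. Suppose that a maximizer
$v(\theta)$ exists and is continuous on $\Theta$, that $\|w(\theta)\|\leq W$ there, and
that $(\gamma+2b)W<\sigma$. Let $\zeta$ be a random variable in $\Theta$. Given $\zeta$,
let $y_1,y_2,\dots$ be i.i.d.\ on $\{\xi-\gamma,\xi+\gamma\}$ with mean $\zeta$, and put
$m_t=\E[\zeta\mid y_1,\dots,y_{t-1}]$. Then
\[
V_T\geq\frac1W\sum_{t=1}^T\E\,[\varphi(\zeta)-\varphi(m_t)] .
\]
\end{proposition}
\proof
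Write $\theta_\pm=\xi\pm a$ and $y_\pm=\xi\pm\gamma$. The slope
$p(\theta)=\inner{v(\theta)}e$ is a subgradient of $\varphi$ at $\theta$, so it is
nondecreasing. The vector $\tau(\theta)=e-p(\theta)u$ satisfies
\begin{equation}\label{tau}
\|\tau(\theta)\|\leq W,\qquad\inner{w(\zeta)}{\tau(\theta)}=p(\zeta)-p(\theta).
\end{equation}

\emph{The game.} Nature's actions are $y_-$ and $y_+$. For now the agent has an action
for each $\theta\in\Theta$, with rewards
\[
r(\theta,y)=s(\theta)+(y-\theta)\tau(\theta).
\]
It has two further actions $i_+$ and $i_-$, with rewards
\[
r(i_\pm,y_\pm)=s(\theta_\pm),\qquad r(i_\pm,y_\mp)=r(\theta_\pm,y_\mp).
\]
By \eqref{size} and \eqref{tau}, all rewards have norm at most
$(b+\gamma+a)W\leq(\gamma+2b)W$.

\emph{Approachability.} Consider a mixed action of Nature with mean $\theta$. If
$\theta\in\Theta$, action $\theta$ yields $s(\theta)\in S$. If $\theta>\theta_+$, the
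actions $\theta_+$ and $i_+$ yield points $s(\theta_+)+\beta\tau(\theta_+)$, with
$\beta>0$ and $\beta\leq0$ respectively. A mixture of the two yields
$s(\theta_+)\in S$. The case $\theta<\theta_-$ is symmetric. So condition (ii) of
Theorem~\ref{thm:black} holds.

\emph{Distance dominates regret.} By \eqref{opt} and \eqref{tau},
$\inner{w(\theta)}{r(\theta,y)}=h_S(w(\theta))$ and
$r(\theta,y)^\perp=ye-\lambda v(\theta)$. Therefore, for $\zeta\in\Theta$,
\begin{align*}
&\inner{w(\zeta)}{r(\theta,y)}-h_S(w(\zeta))\\
&\qquad=h_S(w(\theta))-h_S(w(\zeta))+\inner{v(\zeta)-v(\theta)}{ye-\lambda v(\theta)}\\
&\qquad=A_{v(\zeta)}(y)-A_{v(\theta)}(y)+\frac\lambda2\|v(\zeta)-v(\theta)\|^2 .
\end{align*}
The two further actions do no better than $\theta_\pm$ in direction $w(\zeta)$, since
\[
\inner{w(\zeta)}{r(i_\pm,y_\pm)-r(\theta_\pm,y_\pm)}
=(y_\pm-\theta_\pm)\big(p(\theta_\pm)-p(\zeta)\big)\geq0 .
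\]
Hence every action $i$ has a vector $v_i\perp u$ such that, for all $\zeta\in\Theta$ and
$y\in\{y_-,y_+\}$,
\begin{equation}\label{dominate}
\inner{w(\zeta)}{r(i,y)}-h_S(w(\zeta))\geq A_{v(\zeta)}(y)-A_{v_i}(y).
\end{equation}

\emph{Passing to a finite game.} Identify each action with the point
$(r(i,y_-),r(i,y_+))\in\reals^{2d}$. Cover this bounded set by finitely many cubes of
diameter $\epsilon$ that meet it, and take their vertices as the agent's pure actions.
Every old action is a mixed action of the new game, so $S$ is approachable there. For
small $\epsilon$ the new game is admissible. Each of its actions satisfies
\eqref{dominate} up to an error of $W\epsilon$.

Fix any strategy in this game, and let Nature play $y_1,y_2,\dots$. The functions $A_v$
are affine, so $\E A_{v(\zeta)}(y_t)=\E\varphi(\zeta)$. Also, $x_t$ is determined by
$y_1,\dots,y_{t-1}$, and the conditional mean of $y_t$ given these is $m_t$. Thus
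\[
\E\sum_ix_t(i)A_{v_i}(y_t)=\E\sum_ix_t(i)A_{v_i}(m_t)\leq\E\varphi(m_t).
\]
With \eqref{dist} and \eqref{dominate}, this gives
\begin{align*}
WT\,\E\,\dist(\br_T,S)&\geq\sum_{t=1}^T\E\big[\inner{w(\zeta)}{r_t}-h_S(w(\zeta))\big]\\
&\geq\sum_{t=1}^T\E[\varphi(\zeta)-\varphi(m_t)]-TW\epsilon .
\end{align*}
Some sequence of Nature's actions gives at least the expected distance. Let
$\epsilon\to0$.
\qed

\subsection{Averaging over Translates}

The curvature of $\varphi$ may vanish on a dense open set, so we cannot assume that
$\varphi$ is strongly convex on any interval. Averaging over the center $\xi$ replaces
$\varphi$ by a function that is strongly convex.

We use the van Trees inequality \cite{GL} in the following form. Let $X$ have the density
$a^{-1}\cos^2(\pi x/2a)$ on $[-a,a]$, whose Fisher information is $\pi^2/a^2$. Given $X$,
take $t-1$ independent observations in $\{-\gamma,\gamma\}$ with mean $X$, where
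$\gamma>a$. Each has Fisher information $1/(\gamma^2-X^2)$. Then every estimator $M_t$
based on them satisfies
\begin{equation}\label{vT}
\E(X-M_t)^2\geq\Big(\frac{t-1}{\gamma^2-a^2}+\frac{\pi^2}{a^2}\Big)^{-1}.
\end{equation}

\begin{lemma}\label{lem:shift}
Let $\lambda,\ell>0$ and $0<a<\gamma$. Put $b=\ell+2a$ and $W=\sqrt{1+b^2/\lambda^2}$. If
$(\gamma+2b)W<\sigma$, then for every $T$,
\[
V_T\geq\frac{\varphi'(\ell)}{\ell+2a}\cdot\frac{\gamma^2-a^2}{2W}\,
\ln\Big(1+\frac{Ta^2}{\pi^2\gamma^2}\Big).
\]
\end{lemma}
\proof
For $\lambda>0$ the problem in \eqref{phi} is strongly concave in $v$. So $v(\theta)$ is
unique and continuous, and $\varphi$ is continuously differentiable. By \eqref{size},
$\varphi'(0)=0$ and $\|w(\theta)\|\leq W$ on $[-b,b]$.

Take $X$ as above, and let $M_t$ be its posterior mean. For each $\xi\in[-a,\ell+a]$,
Proposition~\ref{prop:embed} applies with $\zeta=\xi+X$ and $m_t=\xi+M_t$. Integrating
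over $\xi$ gives
\[
bWV_T\geq\sum_{t=1}^T\E[\Phi(X)-\Phi(M_t)],\qquad
\Phi(x)=\int_{-a}^{\ell+a}\varphi(\xi+x)\,d\xi .
\]
For $|x|\leq a$ we have $\Phi''(x)=\varphi'(\ell+a+x)-\varphi'(x-a)\geq\varphi'(\ell)$.
Expand $\Phi(X)$ around $M_t$. The linear term has mean zero, so
\[
\E[\Phi(X)-\Phi(M_t)]\geq\tfrac12\varphi'(\ell)\,\E(X-M_t)^2 .
\]
By \eqref{vT} and comparison with an integral,
$\sum_{t\leq T}\E(X-M_t)^2\geq(\gamma^2-a^2)\ln(1+Ta^2/(\pi^2\gamma^2))$.
\qed

It remains to choose the contact pair. Given $\delta>0$, let $(s,u)$ and $w$ attain the
maximum in \eqref{omega}. Translate $s$ to $0$ and put $\nu=\|w^\perp\|$. Then
$\delta\nu-h_S(w)=\omega(\delta)$ and $2\delta\nu-h_S(w)\leq\omega(2\delta)$, so
\begin{equation}\label{nu}
0<\omega(\delta)\leq\delta\nu\leq\omega(2\delta).
\end{equation}
Take $e=w^\perp/\nu$. For $\mu\in[0,1]$ we have $u+\mu w^\perp=\mu w+(1-\mu\inner wu)u$.
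Both coefficients are nonnegative, so $h_S(u+\mu w^\perp)\leq\mu h_S(w)$. Substituting
$v=\mu w^\perp$ in \eqref{phi} yields
\begin{equation}\label{test}
\varphi(y)\geq\mu\big(\omega(\delta)+(y-\delta)\nu\big)-\frac\lambda2\mu^2\nu^2,
\qquad0\leq\mu\leq1 .
\end{equation}

\section{The Rate of a Convex Set}\label{sec:rates}

\subsection{Bounds for Every Set and Horizon}

Define
\[
L_T=\max_{1\leq t\leq T}\;t\,\omega(\sigma/\sqrt t)\,\big(1+\ln(T/t)\big),\qquad
U_T=\sum_{t=1}^T\omega(\sigma/\sqrt t).
\]

\begin{theorem}\label{thm:general}
There is an absolute constant $c>0$ such that, for every $d\geq2$, every nonempty compact
convex $S\subset\reals^d$, every $\sigma>0$ and every $T\geq1$,
\[
cL_T\leq V_T(S,\sigma)\leq292\,U_T\leq292\,\big(1+\ln(1+\ln T)\big)L_T .
\]
\end{theorem}
\proof
The middle inequality is Proposition~\ref{prop:alg}. For the last one, note that
$t(1+\ln(T/t))$ is increasing on $[1,T]$. Hence
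\[
\frac{U_T}{L_T}\leq\sum_{t=1}^T\frac1{t(1+\ln(T/t))}
\leq1+\int_1^T\frac{dt}{t(1+\ln(T/t))}=1+\ln(1+\ln T).
\]

For the first, fix $t\leq T$. Let $\delta=\sigma/(100\sqrt t)$, choose $u,e$ as for
\eqref{test}, and take $\lambda=\delta$. By \eqref{nu} we may use
$\mu=\omega(\delta)/(\delta\nu)$ in \eqref{test}, which gives
\[
\varphi(2\delta)\geq\omega(\delta)-\frac{\omega(\delta)^2}{2\delta}
\geq\frac{\omega(\delta)}2 .
\]
By convexity, $\varphi'(2\delta)\geq\omega(\delta)/(4\delta)$. Apply
Lemma~\ref{lem:shift} with $\ell=2\delta$, $a=\delta$ and $\gamma=\sigma/10$. Here
$b=4\delta$, $W=\sqrt{17}$, and $(\gamma+2b)W\leq0.18\sqrt{17}\,\sigma<\sigma$. We obtain
\[
V_T\gtrsim\frac{\sigma^2\omega(\delta)}{\delta^2}\,\ln\Big(1+\frac{T}{1000\,t}\Big).
\]
By Lemma~\ref{lem:roll}(iii), the first factor is at least
$t\,\omega(\sigma/\sqrt t)/37$. The logarithm is at least $(1+\ln(T/t))/2000$.
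\qed

The two bounds have the same order for the usual moduli. Fix $S$ and $\sigma$. If
$\omega(\delta)=\Theta(\delta^2\ln^\beta(1/\delta))$ with $\beta\geq0$, then
$V_T=\Theta(\ln^{1+\beta}T)$; take $t=\lceil\sqrt T\rceil$ in $L_T$. If
$\omega(\delta)=\Theta(\delta^\beta)$ with $1\leq\beta<2$, then
$V_T=\Theta(T^{1-\beta/2})$; take $t=T$.

\subsection{The Exact Logarithmic Rate}

\begin{theorem}\label{thm:limit}
For every nonempty compact convex $S\subset\reals^d$, $d\geq2$, and every $\sigma>0$,
\[
\lim_{T\to\infty}\frac{V_T(S,\sigma)}{\ln T}=\frac{\kappa\sigma^2}2\in(0,\infty].
\]
If $\kappa<\infty$, Blackwell's strategy attains this limit.
\end{theorem}
\proof
Suppose that $\kappa=\infty$. For each fixed $t$, Theorem~\ref{thm:general} gives
$\liminf_TV_T/\ln T\geq c\,t\,\omega(\sigma/\sqrt t)$. By Lemma~\ref{lem:roll}(i), the
right side tends to infinity with $t$.

Now let $\kappa<\infty$. The upper bound is Proposition~\ref{prop:black}. For the lower
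bound, fix $0<\gamma<\sigma$ and a small $\delta\in(0,\gamma)$. Choose $u,e$ as for
\eqref{test}, and take $\lambda=\sqrt\delta$. By \eqref{nu} and Lemma~\ref{lem:roll}(i),
$\nu\leq2\kappa\delta$. So \eqref{test} with $\mu=1$ gives
\[
\varphi(\delta)\geq\frac{\kappa_\delta\delta^2}2,\qquad\text{where}\quad
\kappa_\delta=\frac{2\omega(\delta)}{\delta^2}-4\kappa^2\sqrt\delta .
\]
By the same lemma, $\kappa_\delta\to\kappa$ as $\delta\to0$. Since
$\varphi(\delta)=\int_0^\delta\varphi'$, some $\ell\in(0,\delta]$ has
$\varphi'(\ell)\geq\kappa_\delta\ell$.

Apply Lemma~\ref{lem:shift} with this $\ell$ and any $a\in(0,\delta]$. Then
$b\leq3\delta$ and $W\leq\sqrt{1+9\delta}$. For small $\delta$ we have
$\kappa_\delta>0$ and $(\gamma+2b)W<\sigma$, and hence
\[
\liminf_{T\to\infty}\frac{V_T}{\ln T}\geq
\frac{\kappa_\delta\ell}{\ell+2a}\cdot\frac{\gamma^2-a^2}{2\sqrt{1+9\delta}}\,.
\]
Let $a\to0$, then $\delta\to0$, and then $\gamma\to\sigma$.
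\qed

For comparison, if $\sigma$ is the radius of the smallest ball containing the rewards,
then $C_0\geq\kappa\sigma^2$ in \eqref{source}. Moreover, $C_0$ grows with the size of
$S$, while the optimal constant does not.

\begin{corollary}
Let $S\subset\reals^d$, $d\geq2$, be nonempty, compact and convex, and fix $\sigma>0$.
\begin{itemize}
\item[(i)] $V_T$ is not $o(\ln T)$.
\item[(ii)] $V_T=O(\ln T)$ if and only if $S$ has a unique outer unit normal at every
boundary point, and this normal is Lipschitz.
\item[(iii)] $V_T=o(\sqrt T)$ if and only if $S$ has a unique outer unit normal at every
boundary point.
\end{itemize}
\end{corollary}
\proof
Parts (i) and (ii) follow from Theorem~\ref{thm:limit} and Remark~\ref{rem:normal}. If
normals are unique, they are uniformly continuous by compactness. Then \eqref{normal}
gives $\omega(\delta)=o(\delta)$, so $U_T=o(\sqrt T)$.

Otherwise there are contact pairs $(s,u)$ and $(s,w)$ with $w\neq\pm u$. Indeed, if some
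point has two opposite normals $\pm u$, then $S$ lies in a hyperplane, and any contact pair
$(s,w)$ with $w\perp u$ will do. By \eqref{omega}, $\omega(\delta)\geq\delta\|w^\perp\|$, so
$L_T\geq\sigma\|w^\perp\|\sqrt T$.
\qed

\subsection{The Iterated Logarithm Is Needed}

The modulus $\omega$ records the largest average curvature at each scale. It does not
record whether the curved regions at different scales are nested, and Nature can profit
from nesting.

\begin{theorem}\label{thm:gap}
For every $\sigma>0$ and for arbitrarily large $T$, there are compact convex sets
$S',S''\subset\reals^2$, depending on $T$ and $\sigma$, such that
$\omega_{S'}(\delta)\asymp\omega_{S''}(\delta)$ for all $0<\delta\leq\sigma$, while
\[
V_T(S',\sigma)\gtrsim\sigma\ln\ln T,\qquad V_T(S'',\sigma)\lesssim\sigma .
\]
\end{theorem}
The proof is in the Appendix. The two sets have comparable $L_T$ and comparable $U_T$.
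Hence, up to constants, $S'$ attains the upper bound of Theorem~\ref{thm:general} and $S''$
attains the lower bound, at a horizon where these are a factor $\ln\ln T$ apart. A formula
for $V_T$ that is accurate to a constant factor for all sets must therefore use more than
the order of $\omega$.

\appendix
\section*{Appendix}

\noindent{\bf Proof of Lemma \ref{lem:roll}:}\ \
Fix a contact pair $(s,u)$ and a unit vector $e\perp u$. For $\vartheta\in[0,\pi]$ put
\[
u_\vartheta=u\cos\vartheta+e\sin\vartheta,\qquad
H(\vartheta)=h_S(u_\vartheta)-\inner{u_\vartheta}s\geq0 .
\]
We shall prove bounds of the form
\begin{equation}\label{ball}
H(\vartheta)\geq\rho(1-\cos\vartheta)-\epsilon\quad\text{for all }(s,u),\ e,\ \vartheta .
\end{equation}
Every unit vector is some $u_\vartheta$. So, comparing support functions, \eqref{ball} says
that $s-\rho u$ belongs to the compact convex set
$K=\{z:\ z+\rho B_2\subset S+\epsilon B_2\}$. Then $h_K(u)+\rho\geq h_S(u)$ for all unit
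$u$, and hence $S\subset K+\rho B_2\subset S+\epsilon B_2$.

\emph{From small angles to large ones.} Suppose that $0<\alpha\leq\pi/2$ and
\begin{equation}\label{local}
\delta\sin\alpha-\omega(\delta)\geq\rho(1-\cos\alpha).
\end{equation}
We claim that $G_m=H(m\alpha)-\rho(1-\cos m\alpha)$ is nonnegative for all integers
$0\leq m\leq\pi/\alpha$. We have $G_0=0$, and $G_1\geq0$ by \eqref{omega}. For
$1\leq k<m$, choose a contact pair $(s_k,u_{k\alpha})$. By \eqref{omega} and
\eqref{local},
\[
h_S(u_{(k\pm1)\alpha})\geq\inner{u_{(k\pm1)\alpha}}{s_k}+\rho(1-\cos\alpha).
\]
Add these two inequalities and use
$u_{(k+1)\alpha}+u_{(k-1)\alpha}=2u_{k\alpha}\cos\alpha$. This shows that
$N_k=G_{k+1}+G_{k-1}-2G_k\cos\alpha\geq0$. Solving the recursion proves the claim:
\[
G_m\sin\alpha=G_1\sin m\alpha+\sum_{k=1}^{m-1}N_k\sin((m-k)\alpha)\geq0 .
\]

(i) If $S=K+\rho B_2$, every contact pair has $s-\rho u\in K$. Then
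$\omega(\delta)\leq\sqrt{\rho^2+\delta^2}-\rho\leq\delta^2/(2\rho)$, and so
$\omega(\delta)\leq\kappa\delta^2/2$. Conversely, suppose that $0<\kappa_1<\infty$ and
$\omega(\delta)\leq\kappa_1\delta^2/2$ along a sequence $\delta\to0$. Given
$\vartheta\in(0,\pi]$, let $\alpha=\vartheta/\lceil\vartheta/(\kappa_1\delta)\rceil$, so
that $\alpha/\delta\to\kappa_1$. Along the sequence, \eqref{local} holds with
$\rho=1/\kappa_1-o(1)$. The claim gives \eqref{ball} with $\rho=1/\kappa_1$ and
$\epsilon=0$, so $\kappa\leq\kappa_1$. This proves the limit. As $\kappa>0$ and $\omega$ is
nondecreasing, $\omega$ is positive.

(ii) We verify \eqref{ball} with $\rho=\rho_\delta$ and $\epsilon=\omega(\delta)$. If
$\epsilon\geq\delta/6$, then $2\rho\leq\epsilon$, and $H\geq0$ suffices. Otherwise let
$\alpha_0=4\epsilon/\delta<2/3$. For $\vartheta<\alpha_0$ we have
$\rho(1-\cos\vartheta)\leq\rho\alpha_0^2/2\leq\epsilon$, and again $H\geq0$ suffices. Any
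$\vartheta\geq\alpha_0$ is an integer multiple of some $\alpha\in[\alpha_0,2\alpha_0]$. For
this $\alpha$, \eqref{local} holds because
\[
\delta\sin\alpha-\epsilon\geq\frac{\delta\alpha}2-\frac{\delta\alpha}4
\geq\frac{\delta\alpha}{18}=\rho\alpha_0\alpha\geq\rho(1-\cos\alpha).
\]

(iii) By homogeneity, the maximum in \eqref{omega} is attained at a unit vector $w$. So the
bound just proved gives
\begin{align*}
\omega(\Delta)&\leq\max_\vartheta\{\Delta\sin\vartheta-\rho_\delta(1-\cos\vartheta)\}
+\omega(\delta)\\
&\leq\frac{\Delta^2}{2\rho_\delta}+\omega(\delta)
=\Big(\frac{36\Delta^2}{\delta^2}+1\Big)\omega(\delta).
\end{align*}
\qed

\noindent{\bf Proof of Theorem \ref{thm:gap}:}\ \
By scaling we may take $\sigma=5$. Let $N$ be a large integer, and put
\[
n=2^{N+2},\qquad T=4^n,\qquad n_j=n(1-2^{-j}),\quad0\leq j\leq N .
\]
Then $N\asymp\ln\ln T$ and $n_{j+1}-n_j=n2^{-j-1}\geq4$ for $j<N$.

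\emph{Step 1: perturbed discs.} Let $\psi:\reals\to\reals$ be convex with a Lipschitz
derivative. Assume that $|\psi(0)|\leq1$, $|\psi'|\leq2/n$, and $\psi''$ is supported in
$[0,40N+1]$. Define the compact convex set
\[
S_\psi=\{z\in\reals^2:\ \Psi(z)\leq0\},\qquad\Psi(z)=\frac{\|z\|^2-n^2}{2n}+\psi(z_1).
\]
Let $\Lambda_\psi(\delta)$ be the largest integral of $\psi''$ over an interval of length
$\delta$. We claim that
\begin{equation}\label{mass}
\omega_{S_\psi}(\delta)\asymp\delta^2/n+\delta\Lambda_\psi(\delta),\qquad0<\delta\leq5 .
\end{equation}
Within distance $5$ of $\partial S_\psi$ we have $\|z\|=n+O(1)$ and
$\|\nabla\Psi(z)\|=1+O(1/n)$. By convexity, $\dist(z,S_\psi)\asymp\Psi(z)$ for such points
outside $S_\psi$. If $\eta$ is tangent to $S_\psi$ at $s$, then
\[
\Psi(s+\eta)=\frac{\|\eta\|^2}{2n}+D_\psi(s_1+\eta_1,s_1),
\]
where $D_\psi(\theta',\theta)=\psi(\theta')-\psi(\theta)-\psi'(\theta)(\theta'-\theta)$.
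For $\|\eta\|\leq\delta$ the last term is at most $\delta\Lambda_\psi(\delta)$, which gives
the upper bound in \eqref{mass}.

For the lower bound, take an interval $[\theta,\theta']\subset[-3,40N+4]$ of length
$\delta/2$ over which $\psi''$ has integral at least $\Lambda_\psi(\delta)/2$. Then
$D_\psi(\theta,\theta')+D_\psi(\theta',\theta)\geq\delta\Lambda_\psi(\delta)/4$. Since
$N=o(n)$, the upper boundary of $S_\psi$ has slope $o(1)$ above both endpoints. A tangent
vector there with $|\eta_1|=\delta/2$ therefore has length at most $\delta$, and one of the
two endpoints gives the lower bound.

\emph{Step 2: the two sets.} Let $Z$ be the set of $\theta\in[0,1)$ whose binary digits in
positions $n_1,\dots,n_N$ are zero. Define $\psi_1,\psi_2$ by $\psi_i(0)=\psi_i'(0)=0$ and
\[
\psi_1''=\frac{2^N}n\,\mathbf 1_Z,\qquad
\psi_2''=\sum_{j=0}^N\frac{2^j}n\,\mathbf 1_{[40j,\;40j+2^{-n_j}]} .
\]
Both have total integral at most $2/n$. Put $S'=S_{\psi_1}$ and $S''=S_{\psi_2}$.

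Given an integer $k\geq0$, let $j$ be the largest index with $n_j\leq k$. The largest
integral of $\psi_1''$ over a dyadic interval of length $2^{-k}$ is $2^{j-k}/n$. Since
$2^{i-n_i}$ decreases in $i$, we also have $\Lambda_{\psi_2}(2^{-k})=2^{j-k}/n$. Each
$\Lambda_{\psi_i}$ is monotone and subadditive, so
$\Lambda_{\psi_1}\asymp\Lambda_{\psi_2}$ on $(0,5]$. By \eqref{mass}, the two moduli are
comparable.

\emph{Step 3: the upper bound for $S''$.} Consider an admissible game with rewards in
$p+5B_2$. The range $|z_1-p_1|\leq15$ meets at most one of the intervals in the definition
of $\psi_2''$. Let $j$ be its index, or any index if there is none. The contributions of the
other intervals to $\psi_2$ are affine on this range. Replace them everywhere by these
affine functions, and call the result $\psi$. It satisfies the assumptions of Step~1, and
$S_\psi$ coincides with $S''$ in the strip $|z_1-p_1|\leq15$.

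By Theorem~\ref{thm:black}(ii), $S_\psi$ is approachable and meets $p+5B_2$. Its nearest
point to $\br_T$ is thus within $10$ of $\br_T$, and lies in the strip. Hence
$\dist(\br_T,S'')\leq\dist(\br_T,S_\psi)$. Running Algorithm~\ref{alg} for $S_\psi$ and
using \eqref{mass}, we get
\[
T\,\dist(\br_T,S'')\lesssim\sum_{t=1}^T\Big(\frac1{nt}
+\frac{2^j}n\min\Big\{\frac1t,\frac{2^{-n_j}}{\sqrt t}\Big\}\Big)
\lesssim1+\frac{2^j}n(1+n-n_j)\lesssim1 .
\]

\emph{Step 4: the lower bound for $S'$.} Use the construction of Section~\ref{sec:lower}
with $s=(0,n)$, $u=(0,1)$, $e=(1,0)$ and $\lambda=0$. By convex duality, on $\Theta=[0,1]$,
\[
\varphi(\theta)=n-\sqrt{n^2-\theta^2-2n\psi_1(\theta)},\qquad v(\theta)=\varphi'(\theta)e .
\]
Differentiation gives $\varphi'=O(1/n)$, and $\varphi''\geq\psi_1''$ almost everywhere.
Proposition~\ref{prop:embed} applies with $\xi=a=1/2$, $b=\gamma=1$ and $W=3/2$. Take
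$\zeta$ uniform on $Z$. By Jensen's inequality for the convex function $\varphi-\psi_1$,
\begin{equation}\label{breg}
V_T(S',5)\geq\frac23\sum_{t=1}^T\E[\psi_1(\zeta)-\psi_1(m_t)]
=\frac23\sum_{t=1}^T\E\,D_{\psi_1}(\zeta,m_t).
\end{equation}
The terms are nonnegative. We bound them by the standard two-point argument
\cite[Chapter~2]{Tsybakov}.

Fix $j<N$ and $k$ with $n_j+2\leq k\leq n_{j+1}-2$, and let $h=2^{-k-1}$. Condition on all
digits of $\zeta$ except the $k$th. Then $\zeta$ is equally likely to take two values,
$\zeta_0$ and $\zeta_1=\zeta_0+2h$, which lie in one dyadic interval of length $4h$. Digits
$k$ and $k+1$ are unconstrained in $Z$. So on this interval $\psi_1''$ has period $h$ and
mean $2^j/n$. For every $m$, therefore,
\begin{align*}
D_{\psi_1}(\zeta_0,m)+D_{\psi_1}(\zeta_1,m)
&\geq\psi_1(\zeta_0)+\psi_1(\zeta_1)-2\psi_1(\zeta_0+h)\\
&=\int_0^h\!\!\int_0^h\psi_1''(\zeta_0+\theta+\theta')\,d\theta\,d\theta'
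=\frac{2^jh^2}n\,.
\end{align*}

Under $\zeta_0$ and $\zeta_1$, the probabilities of $y_+$ lie in $[1/4,3/4]$ and differ by
$h$. The Kullback--Leibler divergence for one observation is thus at most $16h^2/3$. If
$t\leq4^{k-1}$, the divergence between the two laws of $(y_1,\dots,y_{t-1})$ is at most
$1/3$. By Pinsker's inequality, the pointwise minimum of these laws has mass at least $1/2$.
Hence
\[
\E\,D_{\psi_1}(\zeta,m_t)\geq\frac14\cdot\frac{2^jh^2}n=\frac{2^j}n\,4^{-k-2}.
\]
The stages $4^{k-2}<t\leq4^{k-1}$ thus contribute at least $\frac3{256}\,2^j/n$ to the last
sum in \eqref{breg}. For each $j<N$ there are $n2^{-j-1}-3\geq n2^{-j-3}$ values of $k$, and
all these ranges of stages are disjoint and lie below $T$. Each $j$ therefore contributes at
least $3/2048$, and $V_T(S',5)\gtrsim N\asymp\ln\ln T$.
\qed

\end{document}
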